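# Average-case lower bounds for undamped semismooth Newton methods and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped semismooth Newton method on randomly rotated, strongly monotone linear complementarity problems of dimension $N$. The constant term is Gaussian and the condition number is bounded independently of $N$. We impose a spectral condition which holds, for example, for convex quadratic programs with geometrically spaced eigenvalues and a sufficiently large fixed condition number. With probability exponentially close to one, at least $0.49N$ sign constraints are then violated at each of the first $c\sqrt N$ iterations from a cold start. If each change of the active set is omitted independently with a fixed probability in $(0,\frac12]$, however small, the method terminates almost surely, but the same violations persist for exponentially many iterations. We apply these results to quadratic programming, nonnegative smoothing and skew-symmetric complementarity problems.

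**Keywords:** Semismooth Newton method – Active set method – Linear complementarity problem – Integral function – Average-case complexity

## 1. Introduction

Integral functions of the form

$$F_j(x):=\int_\Omega\Big[h+\sum_{l=1}^n x_lB_l\Big]_+B_j\,d\mu,\qquad j=1,\dots,n, \tag{1.1}$$

appear in the dual of a least squares problem whose unknown function must be nonnegative. Newton's method for the resulting equations goes back to Irvine, Marin and Smith [14], and its local behavior is explained by semismoothness [8],[24]. Qi, Shapiro and Ling [23] showed that the order of semismoothness is controlled by the measure of the set on which the bracket changes sign during a step. When $\mu$ has $N$ atoms, $F$ is piecewise linear, and near a nonsingular solution a single Newton step is exact. The remaining question is how long the iterates take to get there.

In this discrete setting the method is an instance of Newton's method for the linear complementarity problem

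$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0. \tag{1.2}$$

It is also known as the primal-dual active set method [13],[16], block principal pivoting [15], and the generalized Newton method for absolute value equations [20]. It often stops after a handful of iterations. For symmetric positive definite $M$ with condition number below $4$, it converges globally at a rate independent of $N$ [2],[11]. In general it can cycle [3],[7], but cycling disappears when the changes of the active set are randomized [12].

The published examples of cycling or exponential running time known to us are specially constructed. This includes the lower bounds of Fathi [10] and Morris [21] for methods that change one index at a time. For the simplex method, probabilistic analysis shows that such examples are exceptional [1],[5]. One might expect the same of Newton's method.

We show that this expectation is false. Take a strongly monotone matrix with bounded condition number that satisfies the spectral condition (A2) below. Rotate it at random, let $q$ be Gaussian, and start, for instance, from the signs of $-q$ or of $-M^{-1}q$. Then the following hold with high probability.

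- In exact arithmetic, each of the first $c\sqrt N$ Newton iterates violates at least $0.49N$ sign constraints (Theorem 1).
- If each change of the active set is omitted with probability $\varepsilon\in[N^{-c},\frac12]$, the same is true of the first $\exp(\varepsilon^CN)$ iterates (Theorem 2).

The spectral condition does not depend on $\varepsilon$, so one family of problems serves for arbitrarily weak randomization. These problems are easy for other methods: a fixed-point iteration solves them at a linear rate independent of $N$.

We reveal the random rotation one vector at a time. This conditioning technique is due to Bolthausen [4]; for orthogonal matrices see [18],[25]. Centering the matrices to have trace zero comes from orthogonal approximate message passing [9],[19]. The closest analyses are that of Celentano, Cheng, Pananjady and Verchand [6], for iterations that solve a subproblem at each step, and that of Li and Wei [17], for long runs of message passing.

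Conditioning uses up part of the randomness at every step, so by itself it cannot follow more than $N$ steps. Our main tool is an amplification estimate that holds whatever has been revealed before, as long as its dimension is small. Applied to many independent short runs, it controls all $2^N$ active sets simultaneously and gives the exponential time scale.

The results have three limits. For the unrandomized method we prove the bound $c\sqrt N$, and not failure to terminate. The constant in (A2) is very small, and we do not locate the true threshold. Methods with a line search are not covered.

Sections 2–4 analyze one and two Newton steps. Section 5 contains the lower bounds, and Section 6 the applications.

## 2. Basic properties of the Newton iteration

Let $\Omega=\{1,\dots,N\}$ and let $\mu$ be the uniform probability measure. We equip $\mathbb R^N$ with $\langle u,v\rangle:=\int uv\,d\mu$ and the corresponding vector and operator norms. A standard Gaussian vector therefore has norm close to one. Products of vectors are coordinatewise, and a vector may act as a diagonal matrix. We write $P_V$ for the orthogonal projection onto $V$, and abbreviate $\mu(\{i:|v_i|\ge\alpha\})$ to $\mu(|v|\ge\alpha)$.

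A *pattern* is a vector $s\in\{-1,1\}^N$. If $\langle v,Mv\rangle>0$ for $v\neq0$, each pattern determines a unique pair $z(s),w(s)$ with

$$w=Mz+q,\qquad w_i=0\ \text{ if } s_i=1,\qquad z_i=0\ \text{ if } s_i=-1.$$

Its set of violated constraints is

$$D(s):=\{i:\ z_i(s)<0\ \text{ or }\ w_i(s)<0\}.$$

**Algorithm 1.** Fix $p\in(0,1]$ and a pattern $s^0$. Given $s^k$, draw a *mask* $\chi\in\{0,1\}^N$ with independent entries of mean $p$. Obtain $s^{k+1}$ by reversing $s_i^k$ for every $i\in D(s^k)$ with $\chi_i=1$.

The problem is solved when $D(s^k)$ is empty. For $p=1$ this is the semismooth Newton method for $\min\{z,Mz+q\}=0$, see [13]. For $p<1$ it terminates almost surely. Indeed, Murty's rule [22] leads from any pattern to the solution by reversing one violated index at a time, and each such step has positive probability.

For $t>0$ put

$$Q_t:=(tI+M)^{-1}(tI-M),\qquad b_t:=-2t(tI+M)^{-1}q.$$

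The vector $\xi=tz(s)-w(s)$ satisfies $s\xi=tz(s)+w(s)$. Hence

$$\xi=b_t+Q_ts\xi,\qquad D(s)=\{i:s_i\xi_i<0\}. \tag{2.1}$$

Define the rotation-invariant quantity

$$\gamma(M):=\sup\Big\{1-\tfrac1N\operatorname{tr}(Q_t^TQ_t):\ t>0,\ |\operatorname{tr}Q_t|\le N/10\Big\}.$$

For symmetric $M$ with eigenvalues $\lambda_i$, the expression under the supremum is $N^{-1}\sum_i4t\lambda_i/(t+\lambda_i)^2$. It is small when few eigenvalues are comparable to $t$.

We fix $p_0\in(0,1]$, consider $p\in[p_0,1]$, and assume the following.

(A1) $M_0$ is deterministic, $\|M_0\|\le\kappa$, and $\langle v,M_0v\rangle\ge\|v\|^2$ for all $v$.

(A2) $\gamma(M_0)\le\gamma$, where $\gamma\in(0,\frac14)$ is the constant in (4.1). It depends only on $p_0$.

(A3) $q_0$ is a centered Gaussian vector with covariance between $I$ and $\kappa^2I$, and $u_0$ is any nonzero random vector. The matrix $O$ is uniformly distributed on the orthogonal group and independent of $(q_0,u_0)$. Finally,

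$$M=OM_0O^T,\qquad q=Oq_0,\qquad s^0=\operatorname{sgn}(Ou_0).$$

The starts $\operatorname{sgn}(-q)$ and $\operatorname{sgn}(-M^{-1}q)$ are included, as is an independent uniform pattern. The letters $c,C$ denote positive constants depending only on $\kappa$ and $p_0$, and we assume $N\ge C$. Constants implied by $\mathcal O(\cdot)$ are absolute.

Put $\bar s:=\int s\,d\mu$, and call $s$ *balanced* if $|\bar s|\le1/20$.

**Lemma 1.** *For a balanced pattern $s$ there is $t\in[1/4,4\kappa]$, depending only on $\bar s$ and $M_0$, such that $H:=(I-\bar sQ_t)^{-1}Q_t$ has trace zero. Put*

$$Q:=Q_t,\quad \beta:=\tfrac1N\operatorname{tr}(H^TH),\quad \vartheta^2:=(1-\bar s^2)\beta,\quad \rho^2:=1-(5\kappa)^{-2}.$$

*Then $\|H\|\le20/19$, $|\operatorname{tr}Q|\le N/19$, $\|Q\|\le\rho$, and*

$$(1-\rho^2)/2\le1-\vartheta^2\le2\gamma. \tag{2.2}$$

*Proof.* For $y=(tI+M)v$ we have

$$\|y\|^2-\|Q_ty\|^2=4t\langle v,Mv\rangle. \tag{2.3}$$

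Thus $\|Q_t\|\le1$ and $\|H\|\le20/19$. Since $Q_t$ tends to $-I$ as $t\to0$ and to $I$ as $t\to\infty$, the trace of $H$ vanishes for some $t$. The identity $H-Q=\bar sQH$ then gives $|\operatorname{tr}Q|\le N/19$.

The bounds $\|Q+I\|\le2t$ and $\|Q-I\|\le2\kappa/t$ force $t\in[1/4,4\kappa]$, and (2.3) gives $\|Q\|\le\rho$.

Finally, let $Z:=(I-\bar sQ)^{-1}=I+\bar sH$. Then

$$1-\vartheta^2=\tfrac1N\operatorname{tr}(Z^TZ-H^TH)=\tfrac1N\operatorname{tr}\big(Z^T(I-Q^TQ)Z\big).$$

The squared singular values of $Z$ lie in $[\frac12,2]$, which proves (2.2). □

For balanced $s$ we always use this $t$, and write $b:=b_t$ and $\xi(s):=tz(s)-w(s)$. With $s^\circ:=s-\bar s$ and $b^\circ:=(I-\bar sQ)^{-1}b$, equation (2.1) becomes

$$\xi=b^\circ+Hs^\circ\xi,\qquad \|(I-Hs^\circ)^{-1}\|\le\frac2{1-\rho}. \tag{2.4}$$

The bound follows from $I-Hs^\circ=(I-\bar sQ)^{-1}(I-Qs)$. Note that (1.2) is equivalent to $\xi=b+Q|\xi|$, a contraction with factor $\rho$. This is the fixed-point iteration mentioned in the introduction.

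**Proposition 1.** *There is an absolute constant $a\in(0,1)$ such that the following event $\mathcal R$ has probability at least $1-e^{-cN}$. We have $\|q\|\le2\kappa$, and for every balanced $s$:*

(i) *$\|1_SQ1_S\|\le1/10$ and $\|1_Sb\|\le\|b\|/20$ whenever $\mu(S)\le a$;*

(ii) *no coordinate of $\xi(s)$ vanishes, and at most $2\sqrt N$ coordinates have modulus at most $e^{-\sqrt N}$.*

*Proof.* Fix unit vectors $v,v'$ and put $\bar q=N^{-1}\operatorname{tr}Q$. By concentration on the sphere [26], each of

$$|\langle v,(Q-\bar qI)v'\rangle|,\qquad |\langle v,b\rangle|/\|b\|$$

exceeds $1/100$ with probability at most $4e^{-c_0N}$, where $c_0$ is absolute. For the first quantity, split $v'$ into components parallel and orthogonal to $v$, and condition on $O^Tv$ for the latter.

There are at most $(e/a)^{aN}$ sets $S$ and at most $N+1$ values of $\bar s$. The unit sphere of each $\mathbb R^S$ has a $\frac14$-net of size at most $9^{aN}$, and passing to nets loses at most a factor two. A union bound proves (i) for small $a$.

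Given $O$, the vector $\xi(s)$ is linear in $q$, and $\|q\|\le5\kappa\|\xi(s)\|$. It is therefore Gaussian with covariance at least $(5\kappa)^{-2}I$. For $j=\lceil2\sqrt N\rceil$, the probability that some $j$ coordinates have modulus at most $e^{-\sqrt N}$ is at most $(CNe^{-\sqrt N})^j\le e^{-1.9N}$. Summing over $2^N$ patterns proves (ii). The bound on $\|q\|$ is Gaussian concentration. □

**Lemma 2.** *On $\mathcal R$, let $s$ be balanced and let $m\ne0$ satisfy $\|b+Qsm-m\|\le\|m\|/10$. Then $\mu(|m|\ge\|m\|/2)>a$.*

*Proof.* Scale so that $\|m\|=1$; then $\|b\|\le2.1$. For $S=\{|m|\ge1/2\}$ we have $\|1_{S^c}m\|\le1/2$, and hence $\|1_Sm\|\ge\sqrt3/2$. If $\mu(S)\le a$, Proposition 1 gives

$$\|1_Sm\|\le0.1+\|1_Sb\|+\|1_SQ1_S\|+\|1_{S^c}m\|\le0.805,$$

a contradiction. □

## 3. Gaussian approximation of a Newton step

We condition on $(q_0,u_0)$ and generate $O$ progressively. At each stage, the restriction of $O^T$ to a subspace $V$ is known, and $O$ is conditionally uniform subject to that restriction. Write $V_0=O^TV$. For known vectors $y$ and $f$, the following two operations preserve this description (cf. [18],[25]).

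- To reveal $O^Ty$, draw a new standard Gaussian vector $g'$. Let $O^T$ send the direction of $P_{V^\perp}y$ to that of $P_{V_0^\perp}g'$, and add $y$ to $V$.
- To reveal $Of$, draw a new standard Gaussian vector $g$. Let $O$ send the direction of $P_{V_0^\perp}f$ to that of $P_{V^\perp}g$, and add $Of$ to $V$.

If the component in question is zero, $V$ is unchanged. When we finish, $O$ is completed uniformly.

An *evaluation* computes $O(f_0+H_0O^Ty)$, for known $f_0,H_0,y$, by these two operations in turn. We call $g$ its Gaussian vector. The new space is contained in $V+\operatorname{span}\{y,g\}$.

Let $\zeta\ge N^{-1/20}$ be below a suitable absolute constant. We say that an event holds *with overwhelming probability* if its conditional probability, given the past, is at least $1-e^{-2\zeta^3N}$.

Suppose that $A$ is a known matrix with $\|A\|=\mathcal O(1)$, and $E$ a known subspace with $\dim E\le2\zeta^2N$. The Hanson–Wright inequality and Gaussian concentration [26] give, with overwhelming probability,

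$$\langle g,Ag\rangle=\tfrac1N\operatorname{tr}A+\mathcal O(\zeta),\qquad \|P_EAg\|=\mathcal O(\zeta). \tag{3.1}$$

**Lemma 3.** *Suppose that $\dim V\le\zeta^2N$, that $H=OH_0O^T$ is as in Lemma 1, and that $y$ and $f_0$ are known. Put*

$$f:=Of_0+HP_Vy,\qquad \tau^2:=\|P_{V^\perp}f\|^2+\beta\|P_{V^\perp}y\|^2.$$

*Then $P_Vf$ and $\tau$ are known before $Of_0+Hy$ is evaluated, and with overwhelming probability*

$$\|Of_0+Hy-P_Vf-\tau g\|=\mathcal O(\zeta\tau).$$

*Proof.* The vector $f_1=O^Tf$ is known, which proves the first assertion. Let $\alpha=\|P_{V^\perp}y\|$. Since $\beta\ge1/2$, we have $\alpha\le2\tau$.

After the first operation, the vector to be mapped by $O$ is $f_1+\alpha H_0e$, where $e\perp V_0$ is a unit vector. (If $\alpha=0$, omit $e$.) By (3.1), $e$ is within $\mathcal O(\zeta)$ of $g'$, and

$$\|H_0e\|^2=\beta+\mathcal O(\zeta),\qquad \langle e,f_1\rangle=\langle e,P_{V_0^\perp}f_1\rangle=\mathcal O(\zeta\tau).$$

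Since $\operatorname{tr}H_0=0$, (3.1) also shows that the projection of $H_0e$ on $V_0+\operatorname{span}\{f_1,e\}$ has norm $\mathcal O(\zeta)$.

Consequently $P_{V_0^\perp}f_1+\alpha H_0e$ has norm $\tau(1+\mathcal O(\zeta))$, and its projection on $V_0+\mathbb Re$ has norm $\mathcal O(\zeta\tau)$. The second operation sends it to within $\mathcal O(\zeta\tau)$ of $\tau g$. □

We simulate one iteration of Algorithm 1 by a *round*, which starts from a space $V$ and a known balanced pattern $s$. First define $m\in V$ by

$$m=P_V(b^\circ+HP_Vs^\circ m). \tag{3.2}$$

All coefficients of this equation are known, and it has a unique solution. To see this, let $v\in V$ solve the homogeneous equation, and write $HP_Vs^\circ v=v+v'$ with $v'\perp V$. The definition of $H$ gives $v+v'=Q(P_Vsv+\bar sv')$. Hence $\|v\|^2+\|v'\|^2\le\rho^2(\|v\|^2+\|v'\|^2)$, and $v=0$.

The round has three steps. The integer $J$ is chosen in Proposition 2.

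(S.1) Evaluate $r_0=b^\circ+Hs^\circ m-m$, and then $r_{j+1}=Hs^\circ r_j$ for $0\le j<J$. Denote the Gaussian vectors by $g_0,\dots,g_J$.

(S.2) Starting from $v_0=0$, evaluate $v_{j+1}=b+Qsv_j$ for $0\le j<T$. Here $T=\lceil C\sqrt N\rceil$ is so large that $\|v_T-\xi(s)\|_\infty\le\frac12e^{-\sqrt N}$ whenever $\|q\|\le2\kappa$. Put $\hat s_i=\operatorname{sgn}(v_T)_i$ if $|(v_T)_i|>\frac12e^{-\sqrt N}$. Choose the other signs $\hat s_i$ by independent fair coins.

(S.3) Draw the mask $\chi$ and put $s'=\chi\hat s+(1-\chi)s$.

Let $V'$ be the resulting space. The round is *faithful* if $\hat s=\operatorname{sgn}\xi(s)$, in which case it reproduces Algorithm 1 exactly.

Let $\tau$ be the number given by Lemma 3 for the evaluation of $r_0$, and put

$$\sigma:=\tau\Big(\sum_{j<J}\vartheta^{2j}\Big)^{1/2},\qquad g:=\Big(\sum_{j<J}\vartheta^{2j}\Big)^{-1/2}\sum_{j<J}\vartheta^jg_j.$$

Both $m$ and $\sigma$ are known at the start of the round, and $g$ is standard Gaussian given the past. If $\sigma>0$, put

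$$y:=m/\sigma+g,\qquad \tilde s:=\chi\operatorname{sgn}y+(1-\chi)s.$$

Write the Gaussian vector of each evaluation in the round as a known multiple of $g$ plus a remainder, the remainders being jointly independent of $g$. Let $U$ be the smallest subspace that is invariant under multiplication by $s$ and contains

- the space $V$ and these remainders;
- the constant vector;
- the vectors $y$ and $sy$ of the preceding round, if they are defined.

The space $L:=U+\operatorname{span}\{g,sg\}$ is invariant under $s$ and contains the Gaussian vectors of all these evaluations. Induction over the evaluations therefore gives

$$V'\subset L. \tag{3.3}$$

For a set $E\subset\Omega$ defined by vectors in $L+\tilde sL$, write $\mathbb P_i(E)$ for the probability that $i\in E$ when only $(g_i,\chi_i)$ is random. The components in $U$ and all scalar coefficients are held fixed.

**Proposition 2.** *Let $\delta>0$ be below a suitable absolute constant. There are $J\le C\log(1/\delta)$ and $\zeta=\delta^{C}$ with the following property. Suppose that $\zeta\ge N^{-1/20}$ and $\dim V+C\sqrt N\le\zeta^2N$. Then a round adds at most $C\sqrt N$ dimensions to $V$. Moreover, an event of conditional probability at least $1-e^{-\zeta^3N}$, determined by the end of the round, implies all of the following.*

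(P1) *$\|\xi(s)-m-\sigma g\|\le\delta^2\sigma$ and $|\,\|g\|-1|\le\delta$.*

(P2) *Both $\operatorname{dist}(sm,V)$ and $\|b+Qsm-m\|$ are at most $4\sqrt\gamma\,\sigma$.*

(P3) *If $\sigma>0$, every Boolean combination $E$ of at most four sets $\{f\le\alpha\}$, with $f\in L+\tilde sL$ and $\alpha\in\mathbb R$, satisfies*

$$\Big|\mu(E)-\tfrac1N\textstyle\sum_i\mathbb P_i(E)\Big|\le\delta.$$

(P4) *For all $v,v'\in V'$,*

$$\mu(|s'v-v'|\ge\tfrac14)\ge\min\{p,1-p\}\,\mu(\hat s\ne s,\ |v|\ge\tfrac14)-\delta.$$

We call the round *successful* when this event occurs. Apart from the dimension of $V$, nothing is assumed about the past.

*Proof.* Put $e_j=\|r_j-\tau\vartheta^jg_j\|$. Lemma 3 and (3.2) give $e_0=\mathcal O(\zeta\tau)$.

The space known after $r_j$ is evaluated lies in $E+\mathbb Rg_j$, where $E$ is known before $g_j$ is drawn. Since $\int s^\circ d\mu=0$, (3.1) shows that $s^\circ g_j$ has projection $\mathcal O(\zeta)$ on this space, and norm $\sqrt{1-\bar s^2}+\mathcal O(\zeta)$. Lemma 3 with $f_0=0$ now gives $e_{j+1}=\mathcal O(e_j+\zeta\tau)$. Thus $e_j\le C^{j+1}\zeta\tau$. We have used $\mathcal O(J)$ events of overwhelming probability.

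By (2.4),

$$\xi(s)-m=\sum_{j<J}r_j+(I-Hs^\circ)^{-1}r_J.$$

Hence $\|\xi(s)-m-\sigma g\|\le C\tau(\vartheta^J+C^J\zeta)$. By (2.2), we can choose first $J$ and then $\zeta\le\delta^2$, of the stated forms, so that this is at most $\delta^2\tau\le\delta^2\sigma$ and $\vartheta^{2J}\le1/2$. Together with (3.1), this proves (P1).

These choices and (2.2) also give $\sigma^2\ge\tau^2/(4\gamma)$. Now (P2) follows from

$$\operatorname{dist}(sm,V)\le\tau/\sqrt\beta\le2\tau,\qquad \|b+Qsm-m\|=\|(I-\bar sQ)r_0\|\le2\tau.$$

For the rest we use the Vapnik–Chervonenkis inequality [26, Section 8.3] together with the bounded differences inequality. For $N$ independent points and a class of sets of VC dimension $d$, all empirical frequencies are within $\mathcal O(\sqrt{d/N})+\delta/2$ of their expectations, with probability at least $1-e^{-\delta^2N/2}$. The proof by symmetrization does not require the points to be identically distributed.

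For (P3), condition on the past and on the remainders defining $U$. The pairs $(g_i,\chi_i)$ are then independent. The sets in question are Boolean combinations of four half-spaces in dimension $\mathcal O(\dim U)$, so $d=\mathcal O(\zeta^2N)$.

For (P4), condition on everything in the round except $\chi$. If $\hat s_i\ne s_i$ and $|v_i|\ge1/4$, at least one of the two values of $\chi_i$ gives $|s_i'v_i-v_i'|\ge1/4$. The same inequality applies. □

## 4. Amplification properties

The *noise ratio* of a round is $\phi:=\sigma/\|m\|\in[0,\infty]$. It is well defined for a successful round on $\mathcal R$, since $\xi(s)\ne0$. We show that a large noise ratio persists and that a small one grows.

The mechanism is the following. By (P2), a small noise ratio in the next round would force $s'm'$ to lie close to $V'$. By (3.3), each coordinate of a vector in $V'$ is affine in $g_i$, whereas $s'_i$ jumps where $y_i$ changes sign. The next lemma quantifies this conflict.

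**Lemma 4.** *Let $Y$ be Gaussian with variance one and arbitrary mean, and let $v,v'$ be affine functions on $\mathbb R$. For $R>0$ and $c_R:=e^{-4R^2}/(4R)$,*

$$\mathbb P\big(|\operatorname{sgn}(Y)v(Y)-v'(Y)|\ge\tfrac1{32}\big)\ge c_R\,\mathbb P\big(|Y|\le R,\ |v(Y)|\ge\tfrac14\big)^2.$$

*Proof.* We may assume that $|v(y_0)|\ge1/4$ for some $y_0\in[-R,R]$. One of the functions $\pm v-v'$ then has modulus at least $1/4$ at $y_0$. By symmetry, suppose it is $f=v-v'$.

The interval $\{y\in[0,R]:|f(y)|<1/32\}$ has length at most $R/2$. Otherwise it would contain $R/2$, the slope of $f$ would have modulus at most $1/(8R)$, and we would get $|f(y_0)|\le1/32+3/16<1/4$.

Let $\nu$ be the standard Gaussian density, $\alpha=|\mathbb EY|$, and $\alpha'=(\alpha-R)_+$. The probability on the left is at least $\frac R2\nu(\alpha+R)$, and that on the right is at most $2R\nu(\alpha')$. It remains to use $(\alpha+R)^2/2\le\alpha'^2+4R^2$. □

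With $a$ from Proposition 1, we now fix

$$\phi_-:=\frac1{20000},\quad \phi_+:=200,\quad R:=\Big(2+\frac1{\phi_-}\Big)\sqrt{\frac2a},\quad \gamma:=\frac{c_Rp_0a^2}{2^{17}\phi_+^2}. \tag{4.1}$$

Given $\varepsilon\in(0,\frac12]$, we apply Proposition 2 with

$$\delta:=10^{-4}c_Rp_0a^2\phi_-^2\varepsilon^2. \tag{4.2}$$

Call a pair $(s,s')$ *mixing* if both patterns are balanced and the unit vectors $x=\xi(s)/\|\xi(s)\|$ and $x'=\xi(s')/\|\xi(s')\|$ satisfy

$$\mu(D(s))\ge0.49,\qquad \mu\big(D(s)\cap\{|x'|\ge\tfrac12\}\big)\ge\tfrac1{10}, \tag{4.3}$$

$$\mu(|x|\le\eta,\ |x'|\ge\tfrac12)\ge\eta/10\quad\text{for all }\eta\in[\varepsilon\phi_-,1]. \tag{4.4}$$

This property depends only on the two patterns and on $(M,q)$, and not on the simulation.

**Proposition 3.** *Suppose that $\mathcal R$ holds. Consider a successful and faithful round from $s$ to $s'$, with noise ratio $\phi$.*

(i) *If $\phi\ge\phi_+$, then $s'$ is balanced.*

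*Suppose further that $s'$ is balanced and that the next round is successful, with noise ratio $\phi'$.*

(ii) *If $\phi\ge\phi_-$, then $\phi'\ge\phi_+$.*

(iii) *If $\phi,\phi'\ge\phi_+$, then $(s,s')$ is mixing.*

(iv) *If $(s,s')$ is mixing and $\varepsilon\le\min\{p,1-p\}$, then $\phi'\ge\varepsilon\phi_-$. If moreover $\varepsilon\phi_-\le\phi\le\phi_-$, then $\phi'\ge2\phi$.*

*Proof.* When $\sigma>0$, (P1) gives

$$|\xi(s)/\sigma-y|\le\delta\quad\text{outside a set of measure at most }\delta^2. \tag{4.5}$$

By (P3), $\mu(|y|\le\delta)\le2\delta$. Since the round is faithful,

$$\mu(s'\ne\tilde s)\le\mu(\operatorname{sgn}\xi(s)\ne\operatorname{sgn}y)\le3\delta. \tag{4.6}$$

(i) The expectation of $\operatorname{sgn}y_i$ has modulus at most $0.8|m_i|/\sigma$. By (P3) and (4.6),

$$|\bar s'|\le(1-p)/20+0.8p/\phi_++8\delta\le1/20.$$

We write $m',\sigma',y'$ for the quantities of the second round.

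(iii) By (P1), both $\|\xi(s)\|/\sigma$ and $\|\xi(s')\|/\sigma'$ lie in $[0.99,1.01]$. Apply (P3) in the first round. Since $\mu(|m|/\sigma>0.1)\le1/400$, we obtain, for $0<\eta\le1$,

$$\mu(sy<0)\ge0.498-\delta,\qquad \mu(|y|\le\eta/2)\ge0.3\eta-\delta.$$

The first bound and (4.6) give $\mu(D(s))\ge0.49$.

A Gaussian variable of variance one has modulus at least $0.6$ with probability at least $1/2$, whatever its mean. The vectors $y$ and $sy$ belong to the space $U$ of the second round, so (P3) in that round gives

$$\mu(sy<0,\ |y'|\ge0.6)\ge0.24,\qquad \mu(|y|\le\eta/2,\ |y'|\ge0.6)\ge0.15\eta-2\delta.$$

Now (4.3) and (4.4) follow from (4.2), from (4.6), and from (4.5) in both rounds.

For (ii) and (iv) we may assume $m'\ne0$. Put $v=m'/\|m'\|\in V'$. By (P2) in the second round, some $v'\in V'$ satisfies $\|s'v-v'\|\le4\sqrt\gamma\,\phi'$. Hence

$$\mu(|s'v-v'|\ge\tfrac1{32})\le2^{14}\gamma\phi'^2. \tag{4.7}$$

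If $\sigma>0$, then by (3.3) each $v_i$ and $v_i'$ is affine in $y_i$. Apply Lemma 4 on the event $\chi_i=1$, and average over $i$ using Jensen's inequality. Using (P3) on both sides, and then (4.6) and (4.7), we get

$$2^{14}\gamma\phi'^2\ge c_Rp_0\,\mu(|y|\le R,\ |v|\ge\tfrac14)^2-6\delta. \tag{4.8}$$

(ii) Suppose $\phi'<\phi_+$. Since $4\sqrt\gamma\,\phi_+\le1/10$, (P2) and Lemma 2 give $\mu(|v|\ge1/2)>a$. Also $\|y\|\le2+1/\phi_-$, so $\mu(|y|>R)\le a/2$. Thus (4.8) gives

$$c_Rp_0a^2/8\ge c_Rp_0a^2/4-6\delta,$$

which contradicts (4.2).

(iv) By (P1), $\|x'-v\|\le2\|\xi(s')-m'\|/\|m'\|\le3\phi'$. Therefore

$$\mu(|x'-v|>\tfrac14)\le144\phi'^2. \tag{4.9}$$

Suppose $\phi'<\varepsilon\phi_-$. Then (4.3) and (4.9) give $\mu(D(s)\cap\{|v|\ge1/4\})\ge1/20$. By (P4) and (4.7), $2^{14}\gamma\phi'^2\ge\varepsilon/20-\delta$, which is impossible.

Finally, suppose $\varepsilon\phi_-\le\phi\le\phi_-$ and $\phi'<2\phi$. Since $\|\xi(s)\|\le2\|m\|$, the inequality $|x_i|\le\phi$ implies $|y_i|\le3\le R$ outside the exceptional set in (4.5). Taking $\eta=\phi$ in (4.4) and using (4.9), we get

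$$\mu(|y|\le R,\ |v|\ge\tfrac14)\ge\phi/10-576\phi^2-\delta^2\ge\phi/20.$$

Then (4.8) gives $2^{16}\gamma\phi^2\ge c_Rp_0\phi^2/400-6\delta$, which contradicts (4.1) and (4.2). □

## 5. Lower bounds on the number of iterations

We first pass from the simulation to the algorithm. The coins in (S.2) are independent of $(O,q_0,u_0)$ and of the masks. On $\mathcal R$, each round tosses at most $2\sqrt N$ coins, and all its other signs are correct. Consider a simulation of at most $K$ rounds and an event $\mathcal E$ that does not depend on the coins. Then

$$\mathbb P(\mathcal E\cap\mathcal R)\le4^{K\sqrt N}\,\mathbb P(\mathcal E\cap\mathcal R\cap\{\text{all rounds are faithful}\}). \tag{5.1}$$

A simulated run is stopped if it reaches an unbalanced pattern.

**Theorem 1.** *Suppose that* (A1)–(A3) *hold, $p\in[p_0,1]$ and $N\ge C$. With probability at least $1-e^{-cN}$, the iterates of Algorithm 1 satisfy*

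$$|D(s^k)|\ge0.49N\qquad\text{for all }0\le k\le c\sqrt N.$$

*In particular, this holds for the unrandomized semismooth Newton method.*

*Proof.* Start from $V=\{0\}$ and reveal $Ou_0$. Then $V=\mathbb Rg$ and $s^0=\operatorname{sgn}g$ for a standard Gaussian vector $g$. With overwhelming probability, $s^0$ is balanced and $\operatorname{dist}(|g|,V)\ge\|g\|/2$. If the first round is successful, (P2) then gives $\|m\|/2\le4\sqrt\gamma\,\sigma$, so its noise ratio is at least $\phi_+$.

Suppose that $\mathcal R$ holds and that all rounds, up to $K$ of them, are successful and faithful. By Proposition 3(i) and (ii), the run is never stopped and all its noise ratios are at least $\phi_+$. By (iii), the first $K-1$ consecutive pairs of patterns are mixing. Provided $\zeta\ge N^{-1/20}$ and $CK\sqrt N\le\zeta^2N$, Proposition 2 and (5.1) therefore give

$$\mathbb P(\mathcal R\cap\{\text{one of the first }K-1\text{ pairs is not mixing}\})\le4^{K\sqrt N}(K+1)e^{-\zeta^3N}. \tag{5.2}$$

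We have not used (iv), so we may take $\varepsilon=1/2$ for every $p$. Then $\zeta$ is a constant, and we conclude by taking $K=\lfloor c\sqrt N\rfloor+2$ with $c$ small. □

**Remark.** Apply Theorem 1 with $p=1$ and a uniform starting pattern. By Markov's inequality, with probability at least $1-e^{-cN/2}$, at most a fraction $e^{-cN/2}$ of all patterns lead to the solution within $c\sqrt N$ Newton steps.

**Theorem 2.** *Suppose that* (A1)–(A3) *hold, $p\in[p_0,1)$, $N\ge C$, and $\varepsilon:=\min\{p,1-p\}\ge N^{-c}$. With probability at least $1-\exp(-\varepsilon^CN)$, the iterates of Algorithm 1 satisfy*

$$|D(s^k)|\ge0.49N\qquad\text{for all }0\le k\le\exp(\varepsilon^CN).$$

*Proof.* By (4.2), $\zeta\ge\varepsilon^C$. We choose $c$ so that $\zeta\ge N^{-1/20}$.

Put $\ell=\lceil\log_2(1/\varepsilon)\rceil+2$. Call a sequence of $\ell+2$ patterns an *escape* if its first $\ell$ consecutive pairs are mixing and its last pair is not.

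*Step 1. On $\mathcal R$, a faithful simulation of an escape contains an unsuccessful round.* The simulation may start from any known space $V$. It performs one round from each of the $\ell+2$ patterns, omitting the last if that pattern is unbalanced.

Suppose all these rounds are successful, with noise ratios $\phi_0,\phi_1,\dots$. Proposition 3(iv) gives $\phi_1\ge\varepsilon\phi_-$. Parts (ii) and (iv) then give

$$\phi_{j+1}\ge\min\{2\phi_j,\phi_+\},\qquad1\le j\le\ell-1.$$

Hence $\phi_{\ell-1}\ge\phi_-$, and $\phi_\ell\ge\phi_+$ by (ii). By (i) the last pattern is balanced, and by (ii) we have $\phi_{\ell+1}\ge\phi_+$. By (iii) the last pair is mixing, a contradiction.

*Step 2. Escapes are unlikely from every pattern simultaneously.* Given $(M,q)$, let $P(s)$ be the probability over the masks that the first $\ell+2$ patterns of a run started at $s$ form an escape.

Fix a deterministic $s$ and put $r=\lceil8/\zeta^3\rceil$. Consider $r$ runs from $s$ on the same problem, with independent masks. Given $(M,q)$, the probability that all of them are escapes is $P(s)^r$.

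Simulate these runs one after another, starting from $V=\{0\}$ and keeping everything that has been revealed. The total dimension is at most $Cr(\ell+2)\sqrt N\le\zeta^2N$, so Proposition 2 applies throughout. Whatever happened in the earlier runs, the next run contains an unsuccessful round with conditional probability at most $(\ell+2)e^{-\zeta^3N}$. Step 1 and (5.1) give

$$\mathbb E\big[1_{\mathcal R}P(s)^r\big]\le\Big(4^{(\ell+2)\sqrt N}(\ell+2)e^{-\zeta^3N}\Big)^r\le e^{-r\zeta^3N/2}.$$

By Markov's inequality and a union bound over all patterns,

$$\mathbb P\Big(\mathcal R\cap\Big\{\max_sP(s)>e^{-\zeta^3N/4}\Big\}\Big)\le2^Ne^{-2N}. \tag{5.3}$$

*Step 3. Conclusion.* By Proposition 1, (5.2) and (5.3), outside an event of probability at most $e^{-cN}+2e^{-\zeta^3N/2}$, the first $\ell$ pairs of the actual run are mixing and $\max_sP(s)\le e^{-\zeta^3N/4}$. In that case the first pair that is not mixing must end an escape.

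Given $(M,q)$, the algorithm is a time-homogeneous Markov chain. When the bound on $\max_sP(s)$ holds, the probability that an escape begins at some time $k\le e^{\zeta^3N/8}$ is therefore at most $2e^{-\zeta^3N/8}$. The theorem follows from (4.3) after increasing $C$. □

## 6. Applications

It remains to verify (A2) in concrete cases. In each case below, the required size of the parameters depends only on $p_0$. Taking $p_0=1/2$ covers the unrandomized method and all omission probabilities in $[N^{-c},\frac12]$ at once.

### 6.1. Convex quadratic programming

For symmetric $M$, (1.2) is the optimality system of

$$\text{Min}\ \ \tfrac12z^TMz+q^Tz\qquad\text{s.t.}\ \ z\ge0. \tag{6.1}$$

**Corollary 1.** *There is $\kappa_0=\kappa_0(p_0)$ with the following property. Fix $\kappa\ge\kappa_0$. Let $M$ have eigenvalues $\kappa^{(i-1)/(N-1)}$, $i=1,\dots,N$, and a uniformly random orthonormal eigenbasis. Let $q$ be an independent standard Gaussian vector. Then Theorems 1 and 2 hold for* (6.1), *started from $\operatorname{sgn}(-q)$ or from the signs of the unconstrained minimizer.*

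*Proof.* As a function of $\log\lambda$, the expression $4t\lambda/(t+\lambda)^2$ is unimodal, with maximum $1$ and integral $4$. Hence $\gamma(M_0)\le4/\log\kappa+1/N$. □

For $\kappa<4$, Newton's method on this same family converges globally at a rate independent of $N$ [2],[11]. Its typical behavior therefore changes as the fixed condition number increases.

### 6.2. Nonnegative smoothing

Let $B_1,\dots,B_n$ be orthonormal in $L^2(\mu)$, and let $\omega_j>0$. Consider the smoothing version of the nonnegative moment problem,

$$\text{Min}_{f\ge0}\ \ \|f-h\|^2+\sum_{j=1}^n\omega_j\big(\langle f,B_j\rangle-d_j\big)^2.$$

With $F$ as in (1.1), its dual equations are

$$F_j(x)+x_j/\omega_j=d_j,\qquad j=1,\dots,n. \tag{6.2}$$

**Corollary 2.** *Fix a sufficiently large $\kappa$. Let $3N/4\le n\le N$ and $1+\omega_j=\kappa^{j/n}$. Let $(B_j)$ be a uniformly random orthonormal system, and let $d_j=\langle f_0,B_j\rangle$, where $h$ and $f_0$ are standard Gaussian vectors independent of each other and of $(B_j)$. With probability at least $1-e^{-cN}$, the undamped generalized Newton method for* (6.2), *started at $x^0=0$, changes the sign of $h+\sum_lx_lB_l$ on a set of measure at least $0.49$ in each of its first $c\sqrt N$ steps.*

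*Proof.* Put

$$M=I+\sum_j\omega_jB_j\langle B_j,\cdot\rangle,\qquad q=-h-\sum_j\omega_jd_jB_j,\qquad u^k=h+\sum_lx_l^kB_l.$$

Let $s^k=\operatorname{sgn}u^k$ and $z=1_{\{u^k>0\}}u^{k+1}$. The Newton equations read $x_j^{k+1}=\omega_j(d_j-\langle z,B_j\rangle)$, so $z-u^{k+1}=Mz+q$. Thus $u^{k+1}=z(s^k)-w(s^k)$. The method is Algorithm 1 with $p=1$, and its sign-change set is $D(s^k)$.

Assumptions (A1) and (A3) hold with $u_0=O^Th$. If $t\le\kappa^{1/10}$, at least $0.6N$ eigenvalues of $M$ are at least $\kappa^{1/5}$, so $\operatorname{tr}Q_t<-N/10$ for large $\kappa$. For the remaining $t$, the argument of Corollary 1 gives

$$\gamma(M)\le4/\log\kappa+1/N+4\kappa^{-1/10}.$$

This proves (A2). □

The sign-change set in Corollary 2 is the set whose measure governs the local rate in [23]. Theorem 2 applies likewise if the indicator of each point in the linearization is updated only with probability $p$. The exact interpolation problem, with infinite weights, is not covered.

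### 6.3. Skew-symmetric complementarity problems

Self-dual linear programs lead to complementarity problems with a skew-symmetric matrix. A proximal point step for such a problem has the form (1.2) with $M=I+A$ and $A^T=-A$. Here no spreading of the spectrum is needed.

**Corollary 3.** *Let $M_0=I+A$, where $A^T=-A$ and $\|M_0\|\le\kappa$. Suppose that at least $3N/4$ singular values of $A$ are at least $\Lambda:=40/\gamma$, and that* (A3) *holds. Then the conclusions of Theorems 1 and 2 hold.*

*Proof.* Assumption (A1) is immediate. All eigenvalues of $Q_t+I=2t(tI+M)^{-1}$ have modulus at most $2$, and at least $3N/4$ of them have modulus at most $2t/\Lambda$. If $t\le\Lambda/10$, this gives $\operatorname{tr}Q_t\le-0.3N$.

For $t>\Lambda/10$, (2.3) gives $\|I-Q_t^TQ_t\|\le4/t\le\gamma$. Hence (A2) holds. □
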